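# On the Reproducibility of First Order Methods for Quasar-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic first order methods minimize quasar-convex functions at essentially the convex rate, but quadratic regularization is not available for this class. In convex optimization, regularization singles out one solution and so makes independent runs agree. We ask whether runs can still be made to agree under quasar-convexity. They can, at an exponential price. Suppose stochastic gradients have second moment at most $G^2$ and the initial distance is at most $R$. Finding an $\epsilon$-optimal point that varies by at most $\delta$ between runs then takes $\exp(\Theta(\min\{R/\delta,\,GR/\epsilon\}))$ oracle calls, up to polynomial factors. For convex functions the cost is polynomial. Our upper bound comes from merging runs along a binary tree, and its exponent does not depend on the quasar-convexity parameter. Our lower bound holds for all algorithms, for star-convex functions, and for arbitrarily small noise. It also rules out an efficient black-box substitute for regularization on Lipschitz quasar-convex functions.

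## 1 Introduction

We study the minimization of a function $f:\mathbb R^d\to\mathbb R$ from stochastic gradients, with the added requirement that two runs of the method return nearly the same point.

Quasar-convexity asks for a relaxed convexity inequality only between an arbitrary point and one minimizer $x^*$. It arises in learning linear dynamical systems (Hardt et al., 2018), and much of convex theory carries over to it. Examples include acceleration (Hinder et al., 2020), the rates of SGD (Jin, 2020), variance reduction (Fu et al., 2023) and constraints (Martínez-Rubio, 2025).

Two differences from the convex case stand out in Jin (2020). First, SGD has to return a random iterate, since an average of good points can be bad. Second, as Jin observes in closing, one cannot add a small quadratic to make the problem strongly quasar-convex, because the minimizer moves. Averaging and regularization are the usual ways to remove randomness from the output of a stochastic method. This suggests the following question.

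> *Can an algorithm for quasar-convex functions return approximately the same solution every time it is run?*

Ahn et al. (2022) formalized this requirement for convex functions. In the Lipschitz case, with normalized parameters, they showed that $n$ steps of SGD reach accuracy $\epsilon$ with squared deviation $\mathcal O(1/(n\epsilon^2))$ between runs. They proved a matching lower bound for a class of linear-span methods. Zhang et al. (2023) used regularization to combine reproducibility with acceleration. Both analyses rely on convexity, and we know of no corresponding result for quasar-convex functions.

We answer the question for the Lipschitz class of Jin (2020, Section 5), with upper and lower bounds that match up to a constant in the exponent. The table summarizes the results. The exponential entry omits polynomial factors.

| | Convex | $\gamma$-quasar-convex |
|---|---|---|
| Finding approximate minima | $\mathcal O\left(\frac{G^2R^2}{\epsilon^2}\right)$ | $\mathcal O\left(\frac{G^2R^2}{\gamma^2\epsilon^2}\right)$ (Jin, 2020) |
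| Finding them with deviation $\delta$ | $\mathcal O\left(\frac{G^2R^4}{\epsilon^2\delta^2}\right)$ (Ahn et al., 2022) | $\exp\left(\Theta\left(\min\left\{\frac R\delta,\frac{GR}{\epsilon}\right\}\right)\right)$ (Corollary 4.7) |
| Best $\epsilon/G+\delta$ after $n$ calls | $\mathcal O(R\,n^{-1/4})$ | $\Theta(R/\log n)$ (Corollary 4.7) |

The upper bound extends to smooth functions (Section 5). The lower bound does not cover the case where the smoothness constant is polynomially bounded, and we leave that case open.

## 2 Preliminaries

**Definition 2.1.** Let $f$ be differentiable with a global minimizer $x^*$, and let $\gamma\in(0,1]$ and $\mu\ge0$. We call $f$ *$(\gamma,\mu)$-strongly-quasar-convex* with respect to $x^*$ if, for all $x$,
$$f(x^*)\ge f(x)+\tfrac1\gamma\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x-x^*\|^2 .$$
When $\mu=0$ we call $f$ *$\gamma$-quasar-convex*. When also $\gamma=1$ we call it *star-convex*.

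**Stochastic oracle.** On a query $x$ the oracle uses fresh randomness to return a vector $g(x)$ with $\mathbb Eg(x)=\nabla f(x)$ and $\mathbb E\|g(x)\|^2\le G^2$. In particular $f$ is $G$-Lipschitz. An *instance* is a $\gamma$-quasar-convex function with $\|x_0-x^*\|\le R$, together with such an oracle.

**Definition 2.2.** An algorithm is *$(\epsilon,\delta)$-reproducible* if, on every instance, the outputs $\hat x,\hat x'$ of two independent runs satisfy
$$\mathbb Ef(\hat x)-f(x^*)\le\epsilon,\qquad \mathbb E\|\hat x-\hat x'\|^2\le\delta^2 .$$
We write $\mathcal N(\epsilon,\delta)$ for the least number of oracle calls that achieves this in every dimension.

This is the criterion of Ahn et al. (2022), although they use $\delta$ for the noise level. Appendix A specifies the algorithms allowed.

### 2.1 Notations

We take $x_0=0$ and write $f^*=f(x^*)$. The ball of radius $R$ about the origin is $\mathcal B$, and $\Pi$ is the projection onto it. We write $u_+=\max\{u,0\}$, $[M]=\{1,\dots,M\}$ and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

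## 3 An Upper Bound for Quasar-Convex Functions

If two runs disagree, their midpoint may have a large function value. However, its squared distance to $x^*$ is smaller than the average of theirs. Disagreement therefore uses up a budget of order $R^2$.

The algorithm spends this budget along a binary tree of height $k$. Each node keeps a point $z$, and the output is the average of these points along a random leaf-to-root path. An inner loop adjusts each $z$ so that the path averages remain good.

> **Algorithm 1: $\mathtt{Merge}(j)$**
>
> **Input:** a height $j\le k$ and iteration counts $T_0,T$. Set $\alpha=R/(G\sqrt{kT})$ and $b=16kT$.
>
> 1. If $j=1$, run $x_{t+1}=\Pi\big(x_t-\frac{R}{G\sqrt{T_0}}\,g(x_t)\big)$ for $T_0$ steps. Choose $z$ uniformly from $x_0,\dots,x_{T_0-1}$, and return $z$ and the list $(z)$.
> 2. Otherwise call $\mathtt{Merge}(j-1)$ twice, independently. Let $w_0$ be the midpoint of the two returned points, and let $\mathcal Y$ be the concatenation of the two returned lists.
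> 3. For $t=0,\dots,T-1$:
>    - Draw $x$ uniformly from $\mathcal Y$ and $\theta$ uniformly from $[0,1/j]$. Set $p_t=x+\theta(w_t-x)$.
>    - Let $\hat g_t$ be the mean of $b$ oracle calls at $p_t$.
>    - If $\langle\hat g_t,w_t-p_t\rangle>0$, set $w_{t+1}=\Pi(w_t-\alpha\hat g_t)$. Otherwise set $w_{t+1}=w_t$.
> 4. Choose $z$ uniformly from $w_0,\dots,w_{T-1}$. Return $z$ and the list $\big((1-\tfrac1j)x+\tfrac1jz:\ x\in\mathcal Y\big)$.

**Theorem 3.1.** *Let $\hat x$ be a uniformly random entry of the list returned by $\mathtt{Merge}(k)$. Computing it takes at most $2^{k-1}(T_0+16kT^2)$ oracle calls, and*
$$\mathbb Ef(\hat x)-f^*\le\frac{GR}{\gamma\sqrt{T_0}}+\frac{3GR\,k^{3/2}}{\sqrt T},\qquad \mathbb E\|\hat x-\hat x'\|^2\le\left(\frac{12R}{k}\right)^2 .$$

**Proof.** The tree has $2^{k-1}$ leaves and fewer internal nodes, which gives the number of calls. All points lie in $\mathcal B$, so they are within $2R$ of $x^*$.

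*The inner loop.* Fix a node of height $j\ge2$ and put $\zeta_t=\hat g_t-\nabla f(p_t)$. Quasar-convexity gives $\langle\nabla f(p_t),p_t-x^*\rangle\ge0$, so
$$\langle\hat g_t,w_t-x^*\rangle\ge\langle\hat g_t,w_t-p_t\rangle-2R\|\zeta_t\| .$$
Whether or not a step is taken, it follows that
$$\|w_{t+1}-x^*\|^2\le\|w_t-x^*\|^2-2\alpha\langle\hat g_t,w_t-p_t\rangle_++4\alpha R\|\zeta_t\|+\alpha^2\|\hat g_t\|^2 .$$
Since $\mathbb E\|\zeta_t\|\le G/\sqrt b$, each of the last two terms has expectation at most $R^2/(kT)$. Summing over $t$ gives
$$\mathbb E\|z-x^*\|^2\le\mathbb E\|w_0-x^*\|^2+\frac{2R^2}{k},\tag{1}$$
$$\frac1T\sum_{t<T}\mathbb E\langle\hat g_t,w_t-p_t\rangle_+\le\frac{6R^2}{2\alpha T}=3GR\sqrt{k/T}.\tag{2}$$

*Function value.* At a leaf, with step size $\alpha_0=R/(G\sqrt{T_0})$, we have
$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-2\alpha_0\gamma\,\mathbb E[f(x_t)-f^*]+\alpha_0^2G^2 .$$
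Summing gives $\mathbb Ef(z)-f^*\le GR/(\gamma\sqrt{T_0})$.

At height $j\ge2$, for any $x,w$ and $p_\theta=x+\theta(w-x)$,
$$f\big(x+\tfrac1j(w-x)\big)-f(x)=\int_0^{1/j}\frac{\langle\nabla f(p_\theta),w-p_\theta\rangle}{1-\theta}\,d\theta\le\frac{1}{j-1}\,\mathbb E_\theta\langle\nabla f(p_\theta),w-p_\theta\rangle_+ .$$
By Jensen's inequality and (2), the expected value of $f$ at a random list entry increases by at most $3GR\sqrt{k/T}$ from one height to the next. This proves the first bound.

*Deviation.* The points $z$ at height $j$ are independent and identically distributed. Let $D_j=\mathbb E\|z-x^*\|^2$ and $\Gamma_j=\operatorname{Var}z$ for such a point. The midpoint of two independent copies has mean squared distance $D_j-\Gamma_j/2$ from $x^*$. Hence (1) gives
$$D_{j+1}\le D_j-\Gamma_j/2+2R^2/k .$$
Using $D_1\le4R^2$ and $\Gamma_k\le D_k$, we obtain
$$\sum_{j=1}^k\Gamma_j\le12R^2.\tag{3}$$

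By construction $\hat x=\frac1k\sum_{j=1}^k Z_j$, where $Z_j$ is the point at the height-$j$ ancestor of a uniformly random leaf. Let $i\le j$. Given all points in the tree and the ancestor at height $j$, the ancestor at height $i$ is uniform among $2^{j-i}$ descendants. So in the covariance of $Z_i$ and $Z_j$ we may replace $Z_i$ by the mean of $2^{j-i}$ independent copies. By Cauchy–Schwarz,
$$\mathbb E\langle Z_i-\mathbb EZ_i,\;Z_j-\mathbb EZ_j\rangle\le2^{-(j-i)/2}\sqrt{\Gamma_i\Gamma_j}\le 2^{-(j-i)/2}\,\frac{\Gamma_i+\Gamma_j}2 .$$
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, (3) gives $\operatorname{Var}\hat x\le72R^2/k^2$. Finally, $\mathbb E\|\hat x-\hat x'\|^2=2\operatorname{Var}\hat x$. $\square$

**Remark 3.2.** Querying near a running average follows the anytime online-to-batch conversion of Cutkosky (2019). Querying at a random point of a segment is taken from Zhang et al. (2020) and Cutkosky et al. (2023). The tree is what controls the deviation. Inequality (3) alone gives only a height with standard deviation $\mathcal O(R/\sqrt k)$, and the decay of correlations between heights improves this to $R/k$.

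## 4 A Lower Bound for Star-Convex Functions

We now show that exponential growth is unavoidable.

**Theorem 4.1.** *Let $n\ge1$ and $G,R,\sigma>0$. There is a distribution over instances, in a dimension polynomial in $n$ and $1+G/\sigma$, with the following properties.*

1. *The function $f$ is $C^\infty$ and star-convex. Every oracle response satisfies $\|g(x)\|\le G$ and $\|g(x)-\nabla f(x)\|\le\sigma$.*
2. *For every algorithm making $n$ oracle calls, the outputs of two runs on the same instance satisfy, with probability at least $3/4$,*
$$\frac{19}{G}\big(f(\hat x)-f^*\big)+\|\hat x-\hat x'\|\ \ge\ \frac{R}{8\log_2(8n)} .$$

*This holds even if the two runs share their internal random seed and the oracle also returns $f(x)$ exactly.*

The construction has about $\log_2n$ levels. Each level contains many noisy copies of a hidden unit vector, and the noise variance doubles from one level to the next. A run sees at most $n$ copies per level, and two runs see different copies.

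At level $j$, a point has a signal component $a_j$ and a noise component of size $\beta_j$. The objective is small only if, approximately, $a_1\ge1/4$ and $a_{j+1}\ge a_j-\beta_j$. At the last level, $n$ copies cannot make the signal exceed the noise. So every solution that a run can reach contains a constant total amount of that run's own noise.

The gradients of $a_j$ and $\beta_j$ would reveal the hidden vectors. The main work is to replace them by approximations whose gradients involve only copies already seen, while keeping star-convexity.

### 4.1 The Hard Function

**Parameters.** Put
$$k=\lceil\log_2n\rceil+1,\qquad M=20n^2,\qquad m_0=\min\{1,\sigma^2/G^2\},\qquad m_j=2^{j-1}\ \ (1\le j\le k),$$
so that $n\le m_k\le M$. Let $R_0=\sqrt{k+1}$ and
$$\nu=\frac1{100(k+1)},\quad\kappa=\frac{m_0}{8M},\quad\tau=\frac{m_0\nu^2}{M^2},\quad\tilde\tau=\frac{\kappa\nu\tau}{M^2},\quad r=\frac{\kappa\tilde\tau}{\sqrt M}.$$

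**The space.** Let $E=E_0\oplus\dots\oplus E_k$ be an orthogonal sum of Euclidean spaces, where $E_j$ has a basis $(y_{ij})_{i\in[M]}$ with
$$\langle y_{ij},y_{i'j}\rangle=1+m_j\mathbf 1\{i=i'\}.$$
For $\xi=\sum_{i,j} c_{ij}y_{ij}$ define
$$a_j=\sum_ic_{ij},\qquad\beta_j=\Big(m_j\sum_ic_{ij}^2\Big)^{1/2},\qquad t_{ij}=\langle y_{ij},\xi\rangle=a_j+m_jc_{ij}.$$
Then
$$\|\xi\|^2=\sum_j(a_j^2+\beta_j^2),\qquad\sum_it_{ij}=(M+m_j)\,a_j.\tag{4}$$
The point $\xi^*=\sum_{i,j}y_{ij}/(M+m_j)$ has $t_{ij}=1$ for all $i,j$, and $\|\xi^*\|\le R_0$. For $S\subseteq[M]$ let $V_S=\operatorname{span}\{y_{ij}:i\in S,\ 0\le j\le k\}$.

**Scalar functions.** Fix three $C^\infty$ functions on $\mathbb R$.

- $\rho$ is convex, vanishes on $(-\infty,0]$, and has $\rho'=1$ on $[\nu,\infty)$. Thus $0\le\rho'\le1$ and $\rho(v)\ge(v-\nu)_+$.
- $s$ is odd with $0\le s'\le1$. It vanishes for $|v|\le1-\kappa$, and $s'(v)=1$ for $|v|\ge1$.
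- $\chi$ takes values in $[0,1]$ and has $|\chi'|\le2/\kappa$. It vanishes for $|v|\le1-2\kappa$ and equals $1$ for $|v|\ge1-\kappa$.

Write $s_\tau(v)=\tau s(v/\tau)$ and $\chi_\tau(v)=\chi(v/\tau)$. Considering $|v|\le\tau$ and $|v|\ge\tau$ separately gives
$$|s_\tau(v)|\le|v|,\quad|v-s_\tau(v)|\le\tau,\quad|s_\tau(v)-vs_\tau'(v)|\le\tau,\quad|s_\tau(v)|\,(1-s_\tau'(v))\le\tau,\tag{5}$$
and the same holds with $\tilde\tau$ in place of $\tau$.

**The approximations.** For $0\le j<k$, define functions $A_j,W_j$ on $E$ by the equations
$$\sum_is_\tau(t_{ij}-A_j)=m_jA_j,\tag{6}$$
$$\sum_i\Big[\chi_{ij}\,(t_{i,j+1}-W_j)+(1-\chi_{ij})\,s_{\tilde\tau}(t_{i,j+1}-W_j)\Big]=m_{j+1}W_j,\tag{7}$$
where $\chi_{ij}=\chi_\tau(t_{ij}-A_j)$. Each left side is nonincreasing in the unknown. The solutions therefore exist and are unique, and they are $C^\infty$ by the implicit function theorem. For $1\le j<k$ let
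$$B_j=\Big(\nu^2+\frac1{m_j}\sum_is_\tau(t_{ij}-A_j)^2\Big)^{1/2}.$$

**The function.** Put $h_0=A_0/2$, and $h_j=\rho(A_j-B_j)$ for $1\le j<k$. Define
$$\varphi_{-1}=\rho\big(\tfrac14-\tfrac12a_0\big),\qquad\varphi_j=\rho(h_j-W_j-3\nu)\quad(0\le j<k),$$
$$F=\Big(\nu^2+\sum_{j=-1}^{k-1}\varphi_j^2\Big)^{1/2}-\nu .$$

**Lemma 4.2.** *Everywhere on $E$,*
$$|A_j-a_j|\le(1-4\kappa)\tau,\qquad|W_j-a_{j+1}|\le(1-4\kappa)\tilde\tau,\qquad B_j\le\beta_j+2\nu .$$

**Proof.** By (5), each summand in (6) is within $\tau$ of $t_{ij}-A_j$. With (4) this gives $(M+m_j)|a_j-A_j|\le M\tau$. The first bound follows because
$$\frac M{M+m_j}\le\frac M{M+m_0}\le1-4\kappa .$$
The same argument applies to (7). Finally, $|s_\tau(t_{ij}-A_j)|\le m_j|c_{ij}|+\tau$, so $B_j\le\nu+\beta_j+\sqrt M\tau\le\beta_j+2\nu$. $\square$

For a differentiable function $h$ on $E$, let
$$h^\sharp(\xi)=h(\xi)+\langle\nabla h(\xi),\xi^*-\xi\rangle$$
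be the value of its tangent plane at $\xi^*$. The map $h\mapsto h^\sharp$ is linear. If $h\ge0$ and $h^\sharp\le0$ everywhere, then $h(\xi^*)=0$ and $h$ is star-convex with respect to $\xi^*$.

If $\Phi$ is convex and differentiable with $\Phi(0)=0$, then $\Phi(u)\le\langle\nabla\Phi(u),u\rangle$. For differentiable functions $u_1,\dots,u_l$ this gives
$$\big(\Phi(u_1,\dots,u_l)\big)^\sharp\le\sum_i\partial_i\Phi(u_1,\dots,u_l)\,u_i^\sharp.\tag{8}$$
Closure properties of this kind appear in Lee and Valiant (2016).

**Lemma 4.3.** *Everywhere on $E$ we have $F\ge0$, $F^\sharp\le0$ and $\|\nabla F\|\le9$.*

**Proof.** Fix $0\le j<k$ and drop it from the notation, writing $m=m_j$ and $\tilde m=m_{j+1}$.

*Step 1: the function $A$.* Put
$$v_i=t_{ij}-A,\quad e_i=s_\tau(v_i),\quad\omega_i=s_\tau'(v_i),\quad N=\sum_i\omega_i,\quad q=\frac N{N+m}.$$
Differentiating (6) gives
$$\nabla A=\frac{\sum_i\omega_iy_{ij}}{N+m}.\tag{9}$$
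By (4), $\|\sum_i\omega_iy_{ij}\|^2\le N^2+mN$, so $\|\nabla A\|\le1$. Using $t_{ij}(\xi^*)=1$ and $mA=\sum_ie_i$, we get
$$A^\sharp=A+\frac{\sum_i\omega_i(1-t_{ij})}{N+m}=q+\frac{\sum_i(e_i-\omega_iv_i)}{N+m}.$$
Hence, by (5),
$$|A^\sharp-q|\le M\tau/m_0=\nu^2/M.\tag{10}$$
We also record that
$$\nabla v_i=y_{ij}-\nabla A,\qquad\langle\nabla v_i,\xi^*-\xi\rangle=1-A^\sharp-v_i.\tag{11}$$

*Step 2: the function $B$, for $j\ge1$.* Here $m\ge1$. Put $p_i=e_i\omega_i$ and $P=\sum_ip_i$. Then
$$\nabla B=\frac1{mB}\sum_ip_i\nabla v_i=\frac1{mB}\sum_i\Big(p_i-\frac{P\omega_i}{N+m}\Big)y_{ij}.\tag{12}$$
We have $\|\omega\|^2\le N$ and $|P|\le\|e\|\sqrt N$. So the coefficient vector in the last sum has norm at most $2\|e\|$. Its entries add up to $Pm/(N+m)$, whose square is at most $m\|e\|^2$. By (4), the sum has squared norm at most $5m\|e\|^2\le5m^2B^2$. Thus $\|\nabla B\|\le3$.

By (11) and (12),
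$$B^\sharp=B+\frac{(1-A^\sharp)P-\sum_ip_iv_i}{mB}.$$
We have $\sum_i|p_i|\le\sqrt M\|e\|\le\sqrt M\,mB$. From (5) and (6),
$$\sum_ip_iv_i\le\|e\|^2+\tau\sum_i|p_i|\le mB\,(B+\tau\sqrt M),\qquad P\ge mA-M\tau .$$
Together with (10) and $B\ge\nu$, these give
$$B^\sharp\ge(1-q)\frac AB-\frac{M\tau}\nu-\frac{\nu^2}{\sqrt M}-\tau\sqrt M\ \ge\ (1-q)\frac AB-\nu.\tag{13}$$

*Step 3: the function $W$.* Put
$$\tilde v_i=t_{i,j+1}-W,\quad\tilde\omega_i=\chi_{ij}+(1-\chi_{ij})s_{\tilde\tau}'(\tilde v_i),\quad\tilde N=\sum_i\tilde\omega_i,\quad\tilde q=\frac{\tilde N}{\tilde N+\tilde m}.$$
Differentiating (7) gives
$$\nabla W=\frac{\sum_i\tilde\omega_i\,y_{i,j+1}}{\tilde N+\tilde m}+\sum_i\lambda_i\nabla v_i,\qquad\lambda_i=\frac{\big(\tilde v_i-s_{\tilde\tau}(\tilde v_i)\big)\chi_\tau'(v_i)}{\tilde N+\tilde m}.\tag{14}$$
Since $\tilde m\ge1$, we have $|\lambda_i|\le2\tilde\tau/(\kappa\tau)=2\nu/M^2$. Also $\|\nabla v_i\|\le\sqrt{1+M}+1\le M/2$. Thus $\|\nabla W\|\le1+\nu\le2$.

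If the second sum in (14) were absent, the computation of Step 1 would place $W^\sharp$ within $M\tilde\tau$ of $\tilde q$. In the second sum, $\lambda_i\ne0$ forces $|v_i|\le\tau$. The inner product in (11) then has absolute value at most $2$, by (10). Therefore
$$|W^\sharp-\tilde q|\le M\tilde\tau+4\nu/M\le\nu.\tag{15}$$

*Step 4: comparing consecutive levels.* If $\omega_i>0$, then $|v_i|>(1-\kappa)\tau$, so $\chi_{ij}=1$ and $\tilde\omega_i=1$. Hence $\tilde N\ge\lceil N\rceil$. We claim that
$$h_j^\sharp\le\tilde q+2\nu.\tag{16}$$

For $j=0$ we have $\tilde m=1$. Either $N=0$ and $q=0$, or $\tilde N\ge1$ and $\tilde q\ge1/2$. In both cases $q/2\le\tilde q$, and (10) gives (16).

For $j\ge1$ we have $\tilde m=2m$, and (8) gives $h_j^\sharp\le\rho'(A-B)\,(A^\sharp-B^\sharp)$. The right side is zero if $A\le B$. If $A>B$, then (10) and (13) give $A^\sharp-B^\sharp\le2q-1+2\nu$, and
$$2q-1=\frac{N-m}{N+m}\le\frac N{N+2m}\le\tilde q .$$
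Since $0\le\rho'\le1$ and $\tilde q\ge0$, (16) follows.

*Step 5: conclusion.* By (15) and (16), $(h_j-W_j-3\nu)^\sharp\le0$. So $\varphi_j^\sharp\le0$ by (8). Also $\varphi_{-1}^\sharp\le0$, because $a_0$ is linear and $a_0(\xi^*)=M/(M+m_0)\ge1/2$. Applying (8) once more gives $F^\sharp\le0$. Clearly $F\ge0$.

By (4), $\nabla a_0=\sum_iy_{i0}/(M+m_0)$ has norm at most $1$. With Steps 1–3, each $\nabla\varphi_j$ has norm at most $6$. It lies in $E_j\oplus E_{j+1}$, where $E_{-1}=\{0\}$, so gradients with distinct indices of the same parity are orthogonal. Finally, $\nabla F$ is a combination of the $\nabla\varphi_j$ whose coefficient vector has norm at most $1$. Splitting by parity gives $\|\nabla F\|\le6\sqrt2<9$. $\square$

The next lemma says that gradients reveal no new copies. The mechanism is the one behind support recovery for the Lasso (Zhao and Yu, 2006).

**Lemma 4.4.** *If $\operatorname{dist}(\xi,V_S)\le r$, then $\nabla\varphi_j(\xi)\in V_S$ for $0\le j<k$.*

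**Proof.** By (4),
$$\sum_j\sum_{i\notin S}m_jc_{ij}^2\le r^2.\tag{17}$$
Let $i\notin S$. For every $j$ we have $|t_{ij}-a_j|=m_j|c_{ij}|\le\sqrt M\,r=\kappa\tilde\tau$. By Lemma 4.2, $|v_i|\le(1-3\kappa)\tau$ and $|\tilde v_i|\le(1-3\kappa)\tilde\tau$. Thus $\omega_i$, $p_i$, $\tilde\omega_i$ and $\lambda_i$ all vanish, and the gradients (9), (12) and (14) lie in $V_S$. $\square$

**Lemma 4.5.** *Let $S,S'\subseteq[M]$ be disjoint, with $|S|\le n$. If $\operatorname{dist}(\xi,V_S)\le r$ and $\operatorname{dist}(\xi',V_{S'})\le r$, then*
$$F(\xi)+\|\xi-\xi'\|\ge\frac1{8R_0}+\nu .$$

**Proof.** By Lemma 4.2 and $\rho(v)\ge v-\nu$, at $\xi$ we have
$$\varphi_{-1}\ge\tfrac14-\tfrac12a_0-\nu,\qquad\varphi_0\ge\tfrac12a_0-a_1-5\nu,\qquad\varphi_j\ge a_j-a_{j+1}-\beta_j-8\nu\quad(1\le j<k).$$
By (17) and $|S|\le n\le m_k$, we also have $a_k\le\beta_k+\sqrt M\,r\le\beta_k+\nu$. Adding these inequalities gives
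$$\sum_{j=-1}^{k-1}\varphi_j+\sum_{j=1}^k\beta_j\ge\tfrac14-9(k+1)\nu=0.16 .$$
By Cauchy–Schwarz, $R_0\,(F(\xi)+\nu+\|\beta\|)\ge0.16$.

Let $C=(\sqrt{m_j}\,c_{ij})_{i,j}$, and define $C'$ in the same way from $\xi'$. Use Frobenius norms, and let a subscript $S$ denote restriction to the rows in $S$. Applying (17) to both points and then using (4),
$$\|\beta\|=\|C\|\le\|C_S\|+r\le\|(C-C')_S\|+2r\le\|\xi-\xi'\|+\nu .$$
Since $3R_0\nu\le0.03$, we conclude that $R_0\,(F(\xi)+\|\xi-\xi'\|-\nu)\ge0.13>1/8$. $\square$

### 4.2 Proof of Theorem 4.1

We hide $E$ by a random rotation, following Woodworth and Srebro (2016) and Carmon et al. (2020). Let
$$d=\big\lceil250R_0^2(n+1)\dim E/r^2\big\rceil,$$
which is polynomial in $n$ and $1/m_0$. Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry, and put $x^*=U\xi^*$. Define
$$\psi(x)=18\,\rho(\|x\|-R_0),\qquad f(x)=\psi(x)+\rho\big(F(U^\top x)-\psi(x)\big).$$
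Then $f$ is $C^\infty$ and
$$f(x)\ge\max\{\psi(x),\,F(U^\top x)-\nu\}\ge0.\tag{18}$$
With $\pi=\rho'(F(U^\top x)-\psi(x))\in[0,1]$, we have
$$\nabla f(x)=(1-\pi)\nabla\psi(x)+\pi\,U\nabla F(U^\top x),$$
so $\|\nabla f\|\le18$.

Now take tangent planes at $x^*$ in the definition of $\sharp$. The function $\psi$ is convex and vanishes at $x^*$, so $\psi^\sharp\le0$. By (8) and Lemma 4.3,
$$f^\sharp(x)\le(1-\pi)\psi^\sharp(x)+\pi F^\sharp(U^\top x)\le0 .$$
Thus $f$ is star-convex with respect to $x^*$, and $f^*=0$. For $\|x\|\ge4R_0$ we have $F(U^\top x)\le9(\|x\|+R_0)\le\psi(x)$, so $\pi=0$.

**The oracle.** At each call, draw $I$ uniformly from $[M]$. Let $\widehat\nabla_IF$ be the chain-rule expression for $\nabla F$, with one change: in $\nabla\varphi_{-1}$, the vector $\nabla a_0$ is replaced by $My_{I0}/(M+m_0)$. Return
$$g(x)=(1-\pi)\nabla\psi(x)+\pi\,U\,\widehat\nabla_IF(U^\top x).$$
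This is unbiased. By (4), $\|y_{I0}-\frac1M\sum_iy_{i0}\|^2\le m_0$. Hence $\|g-\nabla f\|\le\sqrt{m_0}$ and $\|g\|\le19$.

**Lemma 4.6.** *Consider one run with $n$ calls, and let $S$ be the set of indices $I$ drawn in it. With probability at least $9/10$, its output satisfies*
$$\operatorname{dist}(U^\top\hat x,V_S)\le\frac{r\|\hat x\|}{5R_0}.$$

**Proof.** Condition on the seed, on the $n$ indices, and on the restriction of $U$ to $V_S$. Let $H=(UV_S)^\perp$. On $V_S^\perp$ we may write $U=OJ$, where $J:V_S^\perp\to H$ is a fixed isometry and $O$ is a Haar-distributed orthogonal map of $H$.

Consider a modified run in which $\widehat\nabla_IF$ is replaced by its projection onto $V_S$. Let $x_1,\dots,x_n$ be its queries and $x_{n+1}$ its output. Under our conditioning, the modified response at $x$ and the value $f(x)$ are functions of $x$ and $O^\top P_Hx$, where $P_H$ is the projection onto $H$.

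Apply Gram–Schmidt to $P_Hx_1,\dots,P_Hx_{n+1}$, adding a new unit vector by a fixed rule whenever a linear dependence occurs. This gives orthonormal vectors $u_1,\dots,u_{n+1}\in H$. Each $u_t$ is determined by $O^\top u_1,\dots,O^\top u_{t-1}$. By invariance of Haar measure, given these vectors, $O^\top u_t$ is uniform on the unit sphere of their orthogonal complement in $H$. So $(O^\top u_t)_t$ is a uniformly random orthonormal frame, and
$$\mathbb E\sum_{t=1}^{n+1}\|J^\top O^\top u_t\|^2=(n+1)\frac{\dim V_S^\perp}{\dim H}\le(n+1)\frac{\dim E}d\le\frac1{10}\Big(\frac r{5R_0}\Big)^2 .$$
By Markov's inequality and Cauchy–Schwarz, with probability at least $9/10$,
$$\operatorname{dist}(U^\top x_t,V_S)=\|J^\top O^\top P_Hx_t\|\le\frac{r\|x_t\|}{5R_0}\qquad\text{for all }t\le n+1 .$$

On this event the modification changes no response. Indeed, if $\|x_t\|\ge4R_0$, then $\pi=0$. Otherwise $\widehat\nabla_IF(U^\top x_t)\in V_S$, by Lemma 4.4 and because $I\in S$. By induction on $t$, the true run coincides with the modified run. $\square$

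**Proof of Theorem 4.1.** The index sets $S,S'$ of two runs intersect with probability at most $n^2/M=1/20$. So with probability at least $3/4$ they are disjoint and Lemma 4.6 applies to both runs. This is a union bound, so it holds however the two seeds are coupled. On this event we claim that
$$f(\hat x)+\|\hat x-\hat x'\|\ge\frac1{8R_0}.$$
There are three cases.

- If $\|\hat x\|\ge4R_0$, then $f(\hat x)\ge\psi(\hat x)\ge1$.
- If $\|\hat x\|<4R_0$ and $\|\hat x'\|\ge5R_0$, then $\|\hat x-\hat x'\|\ge1$.
- Otherwise both norms are less than $5R_0$. Apply Lemma 4.5 to $U^\top\hat x$ and $U^\top\hat x'$, and use (18).

Finally, replace $f$ by $x\mapsto\frac{GR}{19R_0}f(R_0x/R)$ and rescale the oracle accordingly. The minimizer now has norm at most $R$, responses have norm at most $G$, and the noise has norm at most $\sigma$. The claim becomes the stated inequality, because $R_0^2=k+1\le\log_2(8n)$. $\square$

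### 4.3 Consequences

Take expectations in Theorem 4.1. If an $n$-call algorithm has expected error at most $\epsilon$ and expected deviation at most $\delta$ on every star-convex instance, then
$$\frac{19\epsilon}G+\delta\ge\frac{3R}{32\log_2(8n)}.\tag{19}$$
Star-convex functions are $\gamma$-quasar-convex for every $\gamma\in(0,1]$, so (19) applies to each of these classes.

**Corollary 4.7.** *Let $\epsilon\le GR$, $\delta\le R$ and $K=\min\{R/\delta,\,GR/\epsilon\}$. Then*
$$\tfrac18\,2^{K/214}\ \le\ \mathcal N(\epsilon,\delta)\ \le\ 2^{36K}\operatorname{poly}\Big(\frac{GR}{\gamma\epsilon},\frac R\delta\Big).$$
*Moreover, there is an absolute constant $C$ such that, for $n\ge C\gamma^{-4}$, the best value of $\epsilon/G+\delta$ attainable with $n$ calls is $\Theta(R/\log n)$.*

**Proof.** Both lower bounds follow from (19), whose left side is at most $20R/K$.

For the first upper bound, let $\delta_0=\max\{\delta,\epsilon/(3G)\}$ and apply Theorem 3.1 with
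$$k=\lceil12R/\delta_0\rceil\le36K+1,\qquad T_0=\big\lceil(3GR/(\gamma\epsilon))^2\big\rceil,\qquad T=\big\lceil81k^3(GR/\epsilon)^2\big\rceil .$$
The resulting algorithm is $(2\epsilon/3,\delta_0)$-reproducible. If $\delta<\delta_0$, return the mean of $\lceil\delta_0^2/\delta^2\rceil$ independent outputs. This reduces the deviation to $\delta$. Since $f$ is $G$-Lipschitz, it increases the expected error by at most $G\delta_0=\epsilon/3$.

For the last statement, take $T_0=\lceil k^2/\gamma^2\rceil$ and $T=k^5$. This gives $\epsilon/G+\delta\le16R/k$ with at most $9\cdot2^kk^{11}\gamma^{-2}$ calls. Since $\gamma^2n\ge\sqrt n$, we can afford $k=\Omega(\log n)$. $\square$

We return to regularization. Fix $\gamma'\in(0,1]$ and $\mu>0$. A *regularization scheme* assigns a function $f_{\rm reg}$ to each star-convex instance and each value of a random seed, subject to two requirements.

1. The function $f_{\rm reg}$ is $(\gamma',\mu)$-strongly-quasar-convex. Its minimizer $x_{\rm reg}$ lies in $\mathcal B$ and satisfies $\mathbb Ef(x_{\rm reg})-f^*\le\epsilon$.
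2. Given the seed and $x\in\mathcal B$, a procedure uses $Q$ fresh calls to the oracle of $f$ to return an unbiased estimate of $\nabla f_{\rm reg}(x)$ with second moment at most $G_{\rm reg}^2$.

The function $f_{\rm reg}$ may depend on $f$ in any way, but it may not depend on the oracle noise. For convex $f$, the choice $f_{\rm reg}=f+\epsilon\|x\|^2/R^2$ meets both requirements with $Q=\gamma'=1$, $\mu=2\epsilon/R^2$ and $G_{\rm reg}=G+2\epsilon/R$.

**Corollary 4.8.** *Every regularization scheme that works in all dimensions satisfies*
$$Q\left\lceil\Big(\frac{2GG_{\rm reg}}{\gamma'\mu\epsilon}\Big)^2\right\rceil\ \ge\ \tfrac18\,2^{GR/(427\epsilon)} .$$

**Proof.** Let $\lambda=\gamma'\mu$, so that $\langle\nabla f_{\rm reg}(x),x-x_{\rm reg}\rangle\ge\frac\lambda2\|x-x_{\rm reg}\|^2$. Run projected SGD on $f_{\rm reg}$ with step size $2/(\lambda(t+1))$ at step $t\ge1$. The mean squared distance $D_t$ to $x_{\rm reg}$ satisfies
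$$D_t\le\frac{t-1}{t+1}D_{t-1}+\frac{4G_{\rm reg}^2}{\lambda^2(t+1)^2}.$$
By induction, $D_t\le4G_{\rm reg}^2/(\lambda^2(t+1))$. After $\lceil(2GG_{\rm reg}/(\lambda\epsilon))^2\rceil$ steps this is at most $(\epsilon/G)^2$. Two runs with the same seed then have expected error at most $2\epsilon$ and expected deviation at most $2\epsilon/G$. Now apply (19). $\square$

## 5 Extension to Smooth Functions

Suppose instead that $\nabla f$ is $L$-Lipschitz and the oracle has variance at most $\sigma^2$. Algorithm 1 queries only points of $\mathcal B$, where $\|\nabla f\|\le2LR$. Theorem 3.1 therefore holds with $G^2=\sigma^2+4L^2R^2$. Smoothness also lets us switch to plain averaging earlier.

**Theorem 5.1.** *For $L$-smooth $\gamma$-quasar-convex functions there is an $(\epsilon,\delta)$-reproducible algorithm whose number of oracle calls is at most*
$$2^{12\min\{R/\delta,\ \sqrt{LR^2/\epsilon}\}}\operatorname{poly}\Big(\frac{\sigma R+LR^2}{\gamma\epsilon},\frac R\delta\Big).$$

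**Proof.** Follow the proof of Corollary 4.7 with $\delta_0=\max\{\delta,\sqrt{\epsilon/L}\}$. Only the averaging step, used when $\delta<\delta_0$, changes. Let $\bar x$ be the mean of the independent outputs $\hat x_i$. By smoothness,
$$f(\hat x_i)\ge f(\bar x)+\langle\nabla f(\bar x),\hat x_i-\bar x\rangle-\tfrac L2\|\hat x_i-\bar x\|^2 .$$
Averaging over $i$ removes the linear term. Since $\mathbb E\|\hat x_i-\bar x\|^2\le\operatorname{Var}\hat x_i\le\delta_0^2/2$, the expected error increases by at most $L\delta_0^2/4=\epsilon/4$. $\square$

## 6 Conclusion & Future Directions

For fixed $\gamma$, Lipschitz convex and quasar-convex functions have the same stochastic rate for finding a good point. They differ exponentially in the cost of finding the same good point twice.

Two questions remain. First, our hard function uses thresholds at scales polynomially small in $n$, so its smoothness constant grows with $n$. We do not know whether the bound of Theorem 5.1 can be made polynomial in $LR^2/\epsilon$. In particular, Corollary 4.8 does not exclude a scheme whose cost depends polynomially on $L$. Second, with a shared seed the problem has complexity polynomial in the dimension (Appendix B). We do not know whether this remains true for fully independent runs.

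## Appendix A: Formal Description of the Setup

An algorithm with $n$ calls consists of a random seed and measurable maps $\mathsf A_1,\dots,\mathsf A_{n+1}$. The map $\mathsf A_t$ sends the seed and the first $t-1$ oracle responses to a point $x_t\in\mathbb R^d$. The points $x_1,\dots,x_n$ are the queries, and $x_{n+1}$ is the output. The maps may depend on $d$ and on all parameters of the class. Queries need not be bounded or lie in the span of earlier responses.

Two runs use the same instance and independent oracle noise. Their seeds are independent of the instance and of the noise. Theorems 3.1 and 5.1 use independent seeds. Theorem 4.1 allows any coupling of the two seeds, including equality.

## Appendix B: Discussion of Theorem 4.1

The dimension in Theorem 4.1 is polynomial in $n$, and so exponential in the quantity $K$ of Corollary 4.7. Any exponential lower bound that allows shared seeds needs exponential dimension. This follows from the randomized rounding idea of Impagliazzo et al. (2022).

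Run projected SGD for $T$ steps. At each step, average $b$ oracle responses to get $\hat g$. Round $\hat g$ to the nearest point of a grid of spacing $h=G/\sqrt d$, shifted by a fresh uniform vector taken from the seed. Choose the index of the output iterate from the seed as well.

The rounding error is uniform on a cube centered at the origin and independent of $\hat g$. So the rounded vector is unbiased, with second moment at most $G^2+dh^2/12\le2G^2$. The leaf analysis in Theorem 3.1, with $\sqrt2G$ in place of $G$, gives expected error at most $\sqrt2GR/(\gamma\sqrt T)$.

If two runs with the same seed agree up to some step, they disagree at the next one with probability at most
$$\mathbb E\|\hat g-\hat g'\|_1/h\le d\sqrt{2/b}.$$
Hence $\mathbb E\|\hat x-\hat x'\|^2\le4R^2Td\sqrt{2/b}$. With a shared seed, $\operatorname{poly}(d,\,GR/(\gamma\epsilon),\,R/\delta)$ calls therefore suffice.
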